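# Global prescribed-time control of chained nonholonomic systems with non-triangular drift: smooth feedback and sharp input growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies prescribed-time regulation of chained nonholonomic systems whose unknown drift need not be triangular. The drift in the $i$th equation of the chain is bounded in terms of $x_1,\dots,x_{i+k}$, where $k=0$ is the usual triangular case. For every $k$, two smooth time-varying controllers are designed, neither of which uses a bound on the drift. A dynamic state feedback allows arbitrary nonlinear growth, and a linear output feedback allows linear growth with an unknown rate. Both drive the state and the second input to zero at the prescribed time $T$, with an integrable first input $u_0$. For $k=0$, the state and both inputs vanish faster than every power of $T-t$. For $k\ge2$ and drifts of linear growth rate $c$ that are measurable in time, every continuous regulating controller must, in the worst case, let $|u_0|$ reach the order $c^{1/k}(T-t)^{-(1-1/k)}$. When $c$ is known, the output feedback attains this order up to a factor depending only on the dimension. When $c$ is unknown, an additional unbounded factor is necessary, and an arbitrarily slowly growing one suffices.

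**Index Terms:** Nonholonomic systems; non-triangular uncertainty; prescribed-time control; output feedback; performance limits.

## I. Introduction

Nonholonomic systems in chained form model many wheeled vehicles. Because of Brockett's obstruction [2], they are controlled by discontinuous feedback [3], [4], sinusoidal inputs [5], or smooth time-varying feedback [6]. Robust designs for chained systems normally assume a lower-triangular drift. For more general nonholonomic systems, oscillating feedback gives practical, exponential or practical hyperexponential convergence [7]–[9], in some cases in the presence of drift.

In prescribed-time control, the state must converge at an instant chosen in advance. This is usually achieved by gains that grow without bound [10], [11]. Such designs exist for high-order and perturbed chained systems [12], [13], extended Heisenberg systems [14], and nonholonomic systems with unknown control coefficients [15]. The work closest to ours is that of Zhang, Zhou, Fan and Lam [1]. They obtained smooth state and output feedback for chained systems whose drift is triangular and grows linearly with known constants. The known limitations of prescribed-time control concern the feedback gains [16], [17] and measurement noise [18]. They do not force the input itself to be large. We know of no earlier prescribed-time result for chained systems with a general unknown non-triangular drift.

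In this paper, the triangular structure and the knowledge of the constants are removed from both theorems of [1]. For state feedback, linear growth is removed as well. The first input $u_0$ multiplies every link of the chain, so it can be used to dominate couplings above the diagonal. Firstly, we separate the scaling of the state from the speed of the closed loop. Secondly, we design state and output feedback in the scaled variables. Thirdly, we construct a drift that shows how large $u_0$ has to be.

There are two contributions. The first is the pair of controllers in Theorems 1 and 2. The second is the converse in Theorem 3, which shows that their use of $u_0$ is optimal in order when $k\ge2$. For drifts of linear growth rate $c$ that reach $k$ places above the diagonal, and with $s=T-t$, the results on $u_0$ are as follows.

| Bandwidth | Sufficient, $c$ unknown | Sufficient, $c$ known | Necessary in the worst case |
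|---|---|---|---|
| $k=0$ | $O(s^N)$ for all $N$ | the same | – |
| $k=1$ | arbitrarily slow growth | bounded | peak larger than $c$ |
| $k\ge2$ | $s^{-(1-1/k)}$ times an arbitrarily slowly growing factor | order $c^{1/k}s^{-(1-1/k)}$ | order $c^{1/k}s^{-(1-1/k)}$ along a sequence $s\to0$ |

Several tools are borrowed. Time-varying scaling of the chain together with a forced motion of $x_0$ comes from [1], [6]. Domination of unknown constants by a fast-growing gain comes from [10], and observer-based domination from [11], [21]. The state feedback also uses a controlled phase in the spirit of [7], a funnel gain [19], and a periodic Lyapunov equation [20]. Every property needed is proved below.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $e_i$ is the $i$th unit vector, and $s=T-t$. Limits and the symbols $O$ and $o$ refer to $t\to T^-$. The letter $C$ denotes positive constants independent of $t$. Differential relations hold almost everywhere. As in [1], smooth means $C^\infty$ for $t<T$.

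## II. Problem Introduction and Preliminaries

### A. Problem Introduction

Let $n\ge2$ and $T>0$, and consider

$$
\begin{aligned}
\dot x_0&=u_0+\phi_0,\\
\dot x_i&=u_0x_{i+1}+\phi_i,\qquad i=1,\dots,n-1,\\
\dot x_n&=u+\phi_n,\qquad y=[x_0,x_1]^{\mathrm T},
\end{aligned}\tag{1}
$$

where $x=[x_1,\dots,x_n]^{\mathrm T}$. The unknown functions $\phi_i(t,x_0,x,u_0,u)$ are measurable in $t\in[0,T)$ and continuous in the other arguments. Solutions are understood in the sense of Carathéodory and need not be unique. Fix $k\in\{0,\dots,n-1\}$, called the *bandwidth*.

**Assumption 1.** There is a nondecreasing function $\varrho:[0,\infty)\to[0,\infty)$ such that, with $r=|x_0|+\|x\|$,

$$
|\phi_0|\le\varrho(r)\,r,\qquad |\phi_i|\le\varrho(r)\sum_{j=1}^{\min\{i+k,n\}}|x_j|,\quad i=1,\dots,n.\tag{2}
$$

For $k=n-1$, this covers every locally Lipschitz drift $\phi_i(x_0,x)$ with $\phi_0(0,0)=0$ and $\phi_i(x_0,0)=0$ for $i\ge1$. For output feedback we use a stronger condition.

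**Assumption 2.** There is a constant $c>0$ such that

$$
|\phi_0|\le c|x_0|,\qquad |\phi_i|\le c\sum_{j=1}^{\min\{i+k,n\}}|x_j|,\quad i=1,\dots,n.\tag{3}
$$

The two theorems of [1] treat Assumption 2 with $k=0$, $\phi_0=0$ and known constants.

A controller *regulates* a class of drifts if, for every drift in the class and every initial plant state, every maximal solution is defined on $[0,T)$ and satisfies $(x_0,x)\to0$.

**Problem 1.** Find a smooth state feedback, independent of $\varrho$, that regulates the drifts of Assumption 1 with $u\to0$ and $u_0$ integrable.

**Problem 2.** Do the same under Assumption 2 by a linear time-varying feedback of $y$ that is independent of $c$. As in [1], $u_0$ may contain a feedforward term.

**Problem 3.** Determine how fast $u_0$ must grow as $t\to T$.

### B. Preliminaries

#### 1) The time-varying gains

A *gain pair* consists of smooth, nondecreasing, unbounded functions $\lambda\ge1$ and $\gamma>0$ on $[0,T)$. Put

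$$
\mu=\frac\gamma\lambda,\qquad G(t)=\int_0^t\gamma,\qquad
\Delta(c)=\limsup_{t\to T}\frac1\gamma\Big(\frac{\dot\lambda}\lambda+\frac{\dot\gamma}\gamma+c\lambda^k\Big).\tag{4}
$$

Here $\lambda$ will scale the state, $\gamma$ will set the speed of the loop, and $\mu$ will be the size of $u_0$. The pair is *universal* if $\Delta(1)=0$, in which case $\Delta(c)=0$ for all $c$. For output feedback we also require

$$
\int_t^T\mu=o(\mu(t)),\tag{5}
$$

which includes the integrability of $\mu$.

**Lemma 1.** If $\Delta(c)<\delta$, then $\gamma\le Ce^{\delta G}$, and $\gamma\ge1/(\delta s)$ near $T$. In particular $G\to\infty$. For a universal pair, $e^{-\kappa G}=O(s^N)$ for all $\kappa,N>0$.

**Proof.** Near $T$ we have $\dot\gamma/\gamma\le\delta\gamma$, and integration gives the first bound. The second follows from $1/\gamma(t)=\int_t^T\dot\gamma/\gamma^2\le\delta s$. For a universal pair, $\delta$ can be taken arbitrarily small. ∎

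**Lemma 2.** The following gain pairs exist and satisfy (5).

(a) For $k=0$, a universal pair with $\mu+1/\lambda=O(s^N)$ for every $N$.

(b) For $k\ge1$ and any function $\ell(t)\to\infty$, a universal pair with $\mu=o(\ell\,s^{-(1-1/k)})$.

(c) For $k\ge1$ and $c,\delta>0$, a pair with $\Delta(c)\le\delta$ and $s^{1-1/k}\mu\to3c^{1/k}/\delta$.

(d) For $k\ge2$, $c,\delta,M>0$ and $1-1/k<\alpha<1$, a pair with $\Delta(c)=\delta$, $\mu=Ms^{-\alpha}$ and $\gamma\ge(\delta\mu^k/c)^{1/(k-1)}$.

**Proof.** (a) Take $\lambda=e^{T/s}$ and $\gamma=T^2/s^3$. Then $\dot\lambda/\lambda=T/s^2$ and $\dot\gamma/\gamma=3/s$, so the pair is universal. Near $T$ the function $\mu$ decreases, and hence $\int_t^T\mu\le s\mu(t)$.

(b) Let $\tau=\ln(T/s)$. Choose $\tau_j\ge0$, $j\ge1$, such that $\tau_{j+1}\ge\tau_j+2$ and $\ell\ge j^2$ for $\tau\ge\tau_j$. Let $\beta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $0\le\beta'\le1$. Then $w=1+\sum_j\beta(\tau-\tau_j)$ satisfies $w\to\infty$, $0\le s\dot w\le1$ and $w/\ell\to0$. Take

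$$
\lambda=(T/s)^{1/k},\qquad \gamma=w/s .
$$

The quantity under the limit superior in (4) is $O(1/w)$, and $\mu=T^{-1/k}ws^{-(1-1/k)}$. Once $w>2k$, the function $\mu s^{1-1/(2k)}$ decreases in $t$. This gives $\int_t^T\mu\le2ks\mu(t)$.

(c) Take $\lambda=(1+1/(cs))^{1/k}$ and $\gamma=3/(\delta s)$. Then $\Delta(c)=(2+1/k)\delta/3$ and $\int_t^T\mu=O(s\mu)$.

(d) Take $\lambda=1+(\delta\mu/c)^{1/(k-1)}$ and $\gamma=\lambda\mu$. Then $c\lambda^k/\gamma\to\delta$. Both logarithmic derivatives are $O(1/s)$, and $s\gamma\to\infty$ because $\alpha k/(k-1)>1$. Finally, $\int_t^T\mu=s\mu/(1-\alpha)$. ∎

#### 2) The scaled system

Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $b=e_n$. Define

$$
z_i=\lambda^{n+1-i}x_i,\qquad i=1,\dots,n,\tag{6}
$$

so that $\lambda\|x\|\le\|z\|$.

**Lemma 3.** Under Assumption 1,

$$
\dot z=\lambda u_0Az+\lambda bu+d,\qquad \|d\|\le n\Big(\frac{\dot\lambda}\lambda+\varrho(r)\lambda^k\Big)\|z\|.\tag{7}
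$$

Under Assumption 2, the same holds with $c$ in place of $\varrho(r)$.

**Proof.** Differentiating (6) gives $d_i=(n+1-i)(\dot\lambda/\lambda)z_i+\lambda^{n+1-i}\phi_i$. Since $\lambda\ge1$,

$$
\lambda^{n+1-i}|\phi_i|\le\varrho(r)\sum_{j\le\min\{i+k,n\}}\lambda^{j-i}|z_j|\le\sqrt n\,\varrho(r)\lambda^k\|z\|.
$$

Taking the Euclidean norm over $i$ proves (7). ∎

#### 3) A periodic Lyapunov equation

**Lemma 4.** Let $\Phi(\theta,\tau)=\exp((\sin\theta-\sin\tau)A)$ and

$$
W(\theta)=\int_\theta^\infty e^{\theta-\tau}\,\Phi(\theta,\tau)bb^{\mathrm T}\Phi^{\mathrm T}(\theta,\tau)\,\mathrm d\tau .
$$

Then $P=W^{-1}$ is smooth, $2\pi$-periodic and positive definite, and

$$
P'+\cos\theta\,(A^{\mathrm T}P+PA)-Pbb^{\mathrm T}P=-P.\tag{8}
$$

**Proof.** The matrix $\Phi$ is bounded and periodic, so $W$ is well defined and periodic. For $v\ne0$, the polynomial $v^{\mathrm T}e^{\rho A}b=\sum_{j=0}^{n-1}v_{n-j}\rho^j/j!$ is nonzero. Hence $W>0$. Differentiation gives

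$$
W'=W-bb^{\mathrm T}+\cos\theta\,(AW+WA^{\mathrm T}).
$$

Thus $W$ is smooth, and (8) follows from $P'=-PW'P$. ∎

Put $a=2\max_\theta\|P(\theta)\|\,\|P^{-1}(\theta)\|$. Then

$$
2\|P(\theta)z\|\,\|z\|\le a\,z^{\mathrm T}P(\theta)z\qquad\text{for all }\theta,z.\tag{9}
$$

## III. State Feedback

The controller makes $x_0$ follow $\lambda^{-1}\sin\theta$, where the phase $\theta$ is a controller state. Speeding up the phase strengthens the control without enlarging this reference. Define

$$
\eta=\lambda x_0-\sin\theta,\qquad V=z^{\mathrm T}P(\theta)z,\qquad S=\ln(1+V)+\tfrac12a^2\eta^2 .
$$

**Theorem 1.** Let Assumption 1 hold and let $(\lambda,\gamma)$ be a universal pair. Consider the feedback

$$
\begin{aligned}
\dot\theta&=\Gamma:=\frac{\gamma}{1-tS/T},\qquad\theta(0)=0,\\
u_0&=\frac\Gamma\lambda(\cos\theta-\eta),\qquad u=-\frac\Gamma\lambda\,b^{\mathrm T}P(\theta)z .
\end{aligned}\tag{10}
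$$

It is independent of $\varrho$ and smooth on the set $\{tS<T\}$, which contains every initial state. Every maximal solution of (1), (10) is defined on $[0,T)$ and satisfies

$$
|x_0|\le\frac{1+o(1)}\lambda,\qquad |u_0|\le(1+o(1))\mu,\qquad \|x\|+|u|\le Ce^{-G/4}.\tag{11}
$$

In particular, the pairs of Lemma 2(a) and (b) solve Problem 1.

**Proof.** From (1) and (10),

$$
\dot\eta=-\Gamma\eta+d_0,\qquad d_0=\frac{\dot\lambda}\lambda(\eta+\sin\theta)+\lambda\phi_0 .
$$

Since $r\le\lambda r\le1+|\eta|+\|z\|$, we have

$$
|d_0|\le\Big(\frac{\dot\lambda}\lambda+\varrho(r)\Big)(1+|\eta|+\|z\|).\tag{12}
$$

Equation (7) becomes $\dot z=\Gamma(\cos\theta\,A-bb^{\mathrm T}P)z-\Gamma\eta Az+d$. By (8), (9) and $\|A\|=1$,

$$
\dot V\le-\Gamma(1-a|\eta|)V+an\Big(\frac{\dot\lambda}\lambda+\varrho(r)\lambda^k\Big)V.\tag{13}
$$

Take a maximal solution on $[0,\tau)$ and fix $t_1\in(0,\tau)$. On $[t_1,\tau)$ we have $S<T/t_1$, so $\eta$, $z$, $r$ and $\varrho(r)$ are bounded there. Put

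$$
v=\frac V{1+V},\qquad \omega=\frac{\dot\lambda/\lambda+\lambda^k}{\gamma}.
$$

The function $\omega$ is bounded on $[0,T)$ and tends to zero. Since $a|\eta|v\le(v+a^2\eta^2)/2$, (12) and (13) give

$$
\dot S\le-\tfrac12\Gamma(v+a^2\eta^2)+C\gamma\omega\qquad\text{on }[t_1,\tau).
$$

Write $S=S_1+S_2$ with $S_1=\ln(1+V)$ and $S_2=a^2\eta^2/2$. Then

$$
v+a^2\eta^2\ge(1-e^{-S_1})+(1-e^{-S_2})\ge1-e^{-S},
$$

and therefore

$$
\dot S\le-\tfrac12\Gamma(1-e^{-S})+C\gamma\omega\qquad\text{on }[t_1,\tau).\tag{14}
$$

We first show that $\tau=T$. Let $q=tS/T$. When $t\ge t_1$ and $q\ge1/2$, we have $S\ge1/2$ and

$$
\dot q\le\frac1{t_1}+\frac{t\gamma}T\Big(C\sup\omega-\frac{1-e^{-1/2}}{2(1-q)}\Big).
$$

Since $t\gamma\ge t_1\gamma(0)>0$, there is $q_*\in[1/2,1)$ such that the right side is negative for $q\ge q_*$. Hence $q\le\max\{q(t_1),q_*\}<1$ on $[t_1,\tau)$, and $\Gamma\le C\gamma$. If $\tau<T$, then $\theta$ is bounded too. The solution then stays in a compact subset of the domain of (10), on which the right side of the closed loop is bounded. This contradicts maximality, so $\tau=T$.

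Next let $\varepsilon>0$. Since $\Gamma\ge\gamma$ and $\omega\to0$, (14) shows that near $T$

$$
\dot S\le-\tfrac14(1-e^{-\varepsilon})\gamma\qquad\text{whenever }S\ge\varepsilon .
$$

As $G\to\infty$, eventually $S\le\varepsilon$. Thus $S\to0$, $\eta\to0$ and $\Gamma/\gamma\to1$. This proves the first two bounds in (11).

Finally, (13) now gives $\dot V\le-(1-o(1))\gamma V$, so $\|z\|\le Ce^{-G/3}$. Lemma 1 gives $\gamma\le Ce^{G/12}$. The last bound in (11) follows from $\|x\|\le\|z\|$ and $|u|\le C\gamma\|z\|$. ∎

For $k=0$, Theorem 1 of [1] bounds $x_0$, $x$, $u_0$ and $u$ by the powers $s^2$, $s^{3/2}$, $s$ and $s^{1/2}$, for a known linear growth rate. With the pair of Lemma 2(a), all four signals are $O(s^N)$ for every $N$, for unknown nonlinear growth. The price is one controller state and an oscillating $u_0$. The next section avoids both when the growth is linear and the state is measured.

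## IV. Observer-Based Output Feedback

For each $n$, fix a row $K$ and a column $H$ such that $A+bK$ and $A-He_1^{\mathrm T}$ are Hurwitz. Let $\Pi>0$ solve $F^{\mathrm T}\Pi+\Pi F=-I$, where

$$
F=\begin{bmatrix}A+bK&He_1^{\mathrm T}\\0&A-He_1^{\mathrm T}\end{bmatrix}.
$$

Put

$$
\Lambda=\|\Pi\|,\qquad \delta_n=\min\Big\{\frac14,\frac1{16n\Lambda}\Big\},\qquad \kappa_n=\frac1{8\Lambda}.
$$

**Theorem 2.** Let Assumption 2 hold. Let the gain pair satisfy (5) and $\Delta(c)\le\delta_n$, and put $x_*(t)=-\int_t^T\mu$. Consider the output feedback

$$
\begin{aligned}
u_0&=\mu-\gamma(x_0-x_*),\qquad u=\mu K\xi,\\
\dot\xi&=\gamma\big[(A+bK)\xi+H(\lambda^nx_1-\xi_1)\big].
\end{aligned}\tag{15}
$$

For every initial condition, every maximal solution is defined on $[0,T)$ and satisfies

$$
\begin{gathered}
x_0=x_*+o(1/\lambda),\qquad u_0=(1+o(1))\mu,\\
\|x\|+\|\xi\|+|u|\le Ce^{-\kappa_nG}\big(\|x(0)\|+\|\xi(0)\|\big),
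\end{gathered}\tag{16}
$$

where $C$ depends only on $c$, $x_0(0)$ and the design. With the pairs of Lemma 2(a) and (b), the controller is independent of $c$ and solves Problem 2.

**Proof.** In this proof let $\eta=\lambda(x_0-x_*)$, so that $u_0=\mu(1-\eta)$. Since $\dot x_*=\mu$, we have $\dot\eta=(-\gamma+\dot\lambda/\lambda)\eta+\lambda\phi_0$. Hence

$$
\frac{\mathrm d|\eta|}{\mathrm dt}\le\Big(-\gamma+\frac{\dot\lambda}\lambda+c\Big)|\eta|+c\lambda|x_*|.\tag{17}
$$

This bounds $x_0$ and $u_0$ on compact subintervals of $[0,T)$. On such intervals the equations for $(x,\xi)$ have linear growth, so the solution is defined on $[0,T)$.

Near $T$, the coefficient of $|\eta|$ in (17) is at most $-\gamma/2$, because $\lambda\ge1$ and $\Delta(c)\le1/4$. The last term is $o(\gamma)$ by (5). Since $G\to\infty$, comparison shows that $|\eta|$ has a majorant that tends to zero and depends only on $c$, $x_0(0)$ and the design. This proves the first line of (16).

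Let $\tilde z=z-\xi$ and $\chi=[\xi^{\mathrm T},\tilde z^{\mathrm T}]^{\mathrm T}$. Since $\lambda^nx_1=z_1$, (7) and (15) give

$$
\dot\chi=\gamma F\chi+\begin{bmatrix}0\\ d-\gamma\eta Az\end{bmatrix}.
$$

Take $\mathcal V=\chi^{\mathrm T}\Pi\chi$. Lemma 3 and $\|z\|\le\sqrt2\|\chi\|$ yield

$$
\dot{\mathcal V}\le-\gamma\Big[1-2\sqrt2\Lambda\Big(|\eta|+\frac n\gamma\Big(\frac{\dot\lambda}\lambda+c\lambda^k\Big)\Big)\Big]\|\chi\|^2 .
$$

The lower limit of the square bracket is at least $1-2\sqrt2/16>1/2$. Hence $\dot{\mathcal V}\le-\gamma\mathcal V/(2\Lambda)$ after a time that depends only on $c$, $x_0(0)$ and the design. Applying Gronwall's inequality before that time, we obtain

$$
\|\chi(t)\|\le Ce^{-2\kappa_nG(t)}\|\chi(0)\|.
$$

Finally, $\Delta(c)\le\delta_n<\kappa_n$, so Lemma 1 gives $\mu\le\gamma\le Ce^{\kappa_nG}$. Together with $\|x\|\le\|z\|$ and $|u|\le\mu\|K\|\|\xi\|$, this proves the second line of (16). ∎

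If $x$ is measured, the observer can be dropped and the static law $u=\mu Kz$ used. The same proof applies with $\chi=z$ and with the constants computed from $F=A+bK$. In both versions $u_0$ is positive near $T$, so it does not keep reversing.

Compared with Theorem 2 of [1], the controller (15) has the same order and uses the same measurements. It needs neither triangularity nor the growth rate, and it tolerates an unknown drift in the $x_0$-equation. The design for $k=n-1$ with a universal pair handles all bandwidths and all $c$ at once.

## V. Necessary Growth of the First Input

For $k\ge2$, the function $\mu$ in Lemma 2 is unbounded. We now show that this cannot be avoided. Consider any controller

$$
\dot\zeta=f(t,\zeta,x_0,x),\qquad (u_0,u)=g(t,\zeta,x_0,x),\tag{18}
$$

where $\zeta\in\mathbf R^{n_\zeta}$, $n_\zeta\ge0$, has a given initial value. The maps $f$ and $g$ are continuous on a relatively open subset of $[0,T)\times\mathbf R^{n_\zeta}\times\mathbf R^{n+1}$. This class contains (10) and (15), as well as adaptive and non-Lipschitz laws. No bound is imposed on $u$ or on the gains.

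Fix $1\le p\le n-k$. We need only the drifts

$$
\phi_p=c\,\sigma(t)|x_{p+k}|,\qquad \phi_i=0\quad(i\ne p),\tag{19}
$$

where $\sigma:[0,T)\to\{-1,1\}$ is measurable. They satisfy Assumption 2.

**Theorem 3.** Let $k\ge2$, and suppose that (18) regulates the drifts (19). Fix an initial state with $x_p(0)\ne0$. For every

$$
0<M<k^{-(1-1/k)}c^{1/k}
$$

there are a drift (19) and a solution from this state such that

$$
\limsup_{t\to T}\,(T-t)^{1-1/k}|u_0(t)|>M .
$$

The proof rests on a lower bound for the decay of the state. For $m>0$, put $\nu=(m/c)^{1/(k-1)}$ and

$$
N_m(x)=\sum_{j=1}^{k-1}\nu^{k-1-j}|x_{p+j}|,\qquad Z_m(x)=\nu^{k-1}|x_p|+N_m(x).
$$

Note that $Z_m(x)$ is nondecreasing in $m$.

**Lemma 5.** Under the hypotheses of Theorem 3, let $\varepsilon\in(0,1)$. There are a drift (19) and a solution such that, with

$$
m(t)=(1+\varepsilon)\max\Big\{1,\max_{[0,t]}|u_0|\Big\},
$$

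we have, for all $t\in[0,T)$,

$$
Z_{m(t)}(x(t))\ge Z_{m(0)}(x(0))\exp\Big(-\frac1{1-\varepsilon}\int_0^t\Big(\frac{m^k}c\Big)^{1/(k-1)}\Big).\tag{20}
$$

**Proof.** We construct $\sigma$ and the solution in stages, starting from $t_0=0$. Suppose they are defined up to $t_l<T$ and satisfy (20) there. Let $m_l=m(t_l)$, $\nu_l=(m_l/c)^{1/(k-1)}$ and $N=N_{m_l}$.

Choose $\sigma_l\in\{-1,1\}$ with $\sigma_lx_p(t_l)=|x_p(t_l)|$, and continue the solution with $\sigma=\sigma_l$. By hypothesis, a maximal continuation is defined on $[0,T)$. Let $t_{l+1}$ be the first time after $t_l$ at which one of the following events occurs:

1. $|u_0|=m_l$;
2. $\sigma_l\nu_l^{k-1}x_p+\varepsilon N(x)=0$;
3. $t=(t_l+T)/2$.

At $t_l$ we have $|u_0|<m_l$, and the expression in event 2 is at least $\varepsilon Z_{m_l}(x(t_l))>0$. Thus $t_{l+1}>t_l$.

On $[t_l,t_{l+1}]$ define $U=\sigma_l\nu_l^{k-1}x_p+N(x)$. On this interval $|u_0|\le m_l$ and $U\ge(1-\varepsilon)N$. The equations for $x_{p+1},\dots,x_{p+k-1}$ contain neither $u$ nor a drift. Therefore

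$$
\begin{aligned}
\dot U&\ge\nu_l^{k-1}\big(c|x_{p+k}|-m_l|x_{p+1}|\big)-m_l\sum_{j=1}^{k-1}\nu_l^{k-1-j}|x_{p+j+1}|\\
&=(c\nu_l^{k-1}-m_l)|x_{p+k}|-m_l\nu_lN\\
&=-m_l\nu_lN\;\ge\;-\frac{m_l\nu_l}{1-\varepsilon}\,U .
\end{aligned}
$$

The coordinate $x_{p+k}$, through which $u$ acts, has cancelled. Moreover,

$$
U(t_l)=Z_{m_l}(x(t_l)),\qquad U(t)\le Z_{m(t)}(x(t)),\qquad m_l\nu_l\le\big(m(t)^k/c\big)^{1/(k-1)}.
$$

Hence $U(t)$ is at least the right side of (20), and (20) extends to $[0,t_{l+1}]$.

It remains to show that $t_l\to T$. Suppose instead that $t_l\to\tau<T$, and set $\sigma=1$ on $[\tau,T)$. This defines a drift (19), so the constructed solution extends to $[0,T)$. In particular, $x$ and $u_0$ are continuous on $[0,\tau]$, and the $m_l$ are bounded.

Event 1 gives $m_{l+1}\ge(1+\varepsilon)m_l$, and event 3 gives $t_{l+1}-t_l\ge(T-\tau)/2$. Each therefore occurs only finitely often, and all late stages end with event 2. At the end of such a stage,

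$$
\sigma_lx_p(t_{l+1})=-\frac{\varepsilon}{1-\varepsilon}\,\nu_l^{1-k}\,U(t_{l+1}).
$$

The right side is negative and bounded away from zero, because $\nu_l$ is bounded and the right side of (20) has a positive minimum on $[0,\tau]$. But $\sigma_lx_p(t_l)\ge0$. This contradicts the continuity of $x_p$ at $\tau$. ∎

**Proof of Theorem 3.** The bound on $M$ means that $(M^k/c)^{1/(k-1)}<1/k$. Choose $\varepsilon$ so small that

$$
\kappa:=\frac1{1-\varepsilon}\Big(\frac{(1+2\varepsilon)^kM^k}c\Big)^{1/(k-1)}<\frac1k .
$$

Take the solution of Lemma 5, and suppose that $\limsup s^{1-1/k}|u_0|\le M$. Since $s^{-(1-1/k)}$ increases to infinity, $m(t)\le(1+2\varepsilon)Ms^{-(1-1/k)}$ near $T$. Then (20) gives

$$
Z_{m(t)}(x(t))\ge C^{-1}s^{\kappa}.\tag{21}
$$

On the other hand, $x\to0$, so $x_{p+k}$ is bounded. Integrating $\dot x_{p+j}=u_0x_{p+j+1}$ backward from $T$, successively for $j=k-1,\dots,1$, gives $x_{p+j}=O(s^{(k-j)/k})$. Consequently $\dot x_p=O(1)$ and $x_p=O(s)$. Since $(m(t)/c)^{1/(k-1)}=O(s^{-1/k})$,

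$$
Z_{m(t)}(x(t))=\sum_{j=0}^{k-1}O\big(s^{-(k-1-j)/k}\,s^{(k-j)/k}\big)=O(s^{1/k}).
$$

This contradicts (21), because $\kappa<1/k$. ∎

Combining the three theorems answers Problem 3 for $k\ge2$.

**Corollary 1.** Let $2\le k\le n-1$, and consider controllers of the form (18).

1. *Known rate.* Let $M_*$ be the infimum of those $M$ for which some controller regulates the drifts of Assumption 2, for a given $c$, with $\limsup s^{1-1/k}|u_0|\le M$ along every solution. Then
$$
k^{-(1-1/k)}\,c^{1/k}\le M_*\le\frac3{\delta_n}\,c^{1/k}.
$$

2. *Unknown rate.* Let $\ell$ be positive and nondecreasing on $[0,T)$. There is a single controller that regulates the drifts of Assumption 2 for all $c$, with $|u_0|\le\ell\,s^{-(1-1/k)}$ near $T$ along every solution, if and only if $\ell$ is unbounded. The same holds for Assumption 1 with all $\varrho$.

3. *Best decay.* Fix $c$, let $\mu=Ms^{-\alpha}$ with $M>0$ and $1-1/k<\alpha<1$, and put $J(t)=\int_0^t(\mu^k/c)^{1/(k-1)}$. Consider the controllers that regulate the drifts of Assumption 2 with $|u_0|\le(1+o(1))\mu$ along every solution. One of them guarantees $\|x\|=O(e^{-\kappa_n\delta_nJ})$. Each of them has a solution with $\|x\|\ge e^{-2J}$ near $T$.

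Under Assumption 2, all the positive statements are achieved by the output feedback (15).

**Proof.** Part 1 follows from Theorem 3 and from Theorem 2 with Lemma 2(c), taking $\delta=\delta_n$.

In part 2, sufficiency follows from Theorems 1 and 2 with Lemma 2(b). If $\ell$ is bounded, apply Theorem 3 with $M=\sup\ell$ and $c$ large enough.

For the upper bound in part 3, use Theorem 2 with Lemma 2(d) and $\delta=\delta_n$. Then $G\ge\delta_n^{1/(k-1)}J\ge\delta_nJ$. For the lower bound, use Lemma 5 with $\varepsilon=0.1$. Near $T$ we have $m\le1.2\mu$. Since $k/(k-1)\le2$, (20) gives $Z_{m}(x)\ge C^{-1}e^{-1.6J}$. The claim follows because $Z_m(x)\le Cm\|x\|$ and $\ln\mu=o(J)$. ∎

Theorem 3 uses a single coupling $(p,p+k)$. Thus, for any pattern of couplings with bandwidth at least two, the exponent is fixed by the coupling farthest above the diagonal.

If a bound on $u_0$ is imposed on the whole interval, an obstruction already appears for one known, time-invariant, Lipschitz drift. This version also covers $k=1$.

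**Proposition 1.** Let $k\ge1$, take (19) with $\sigma\equiv1$, and let $x(0)=e_p$. Suppose that $|u_0|\le Ms^{-(1-1/k)}$ on $[0,T)$, where $M^k\le k!\,c/k^k$. Then $x_p(t)\ge1$ on $[0,T)$ for every locally integrable $u$.

**Proof.** Let $\bar\mu=Ms^{-(1-1/k)}$ and $R=\int_t^T\bar\mu=kMs^{1/k}$. Put

$$
B=x_p-\sum_{j=1}^{k-1}\frac{R^j}{j!}|x_{p+j}|.
$$

Since $\dot R=-\bar\mu$, the intermediate terms cancel, and

$$
\dot B\ge\Big(c-\frac{\bar\mu R^{k-1}}{(k-1)!}\Big)|x_{p+k}|=\Big(c-\frac{k^kM^k}{k!}\Big)|x_{p+k}|\ge0 .
$$

Hence $x_p\ge B\ge B(0)=1$. ∎

For $k=1$, regulation from this state therefore requires $\sup|u_0|>c$. Conversely, when $c$ is known, Theorem 2 with Lemma 2(c) gives a bounded $u_0$ with limit $3c/\delta_n$.

## VI. An Example

Let $T=1$ and consider

$$
\dot x_0=u_0,\qquad\dot x_1=u_0x_2+\phi_1,\qquad\dot x_2=u_0x_3,\qquad\dot x_3=u,
$$

where $|\phi_1|\le c|x_3|$ and $c$ is unknown. Here $k=2$, so the system lies outside the class of [1] for every $c>0$.

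Take $w=1-\ln s$, $\lambda=s^{-1/2}$ and $\gamma=w/s$. As in the proof of Lemma 2(b), this pair is universal and satisfies (5). It gives $\mu=w/\sqrt s$ and $x_*=-2\sqrt s\,(w+2)$. With $K=-[1,3,3]$ and $H=[3,3,1]^{\mathrm T}$, the controller (15) is

$$
\begin{aligned}
u_0&=\frac w{\sqrt s}-\frac ws\big(x_0+2\sqrt s\,(w+2)\big),\\
u&=-\frac w{\sqrt s}(\xi_1+3\xi_2+3\xi_3),\\
\dot\xi&=\frac ws\big[(A+bK)\xi+H(s^{-3/2}x_1-\xi_1)\big].
\end{aligned}
$$

By Theorem 2, for every $c$ and every initial state, $x_0\to0$, and $x$, $\xi$ and $u$ vanish faster than every power of $s$. The first input is integrable and asymptotic to $(1-\ln s)/\sqrt s$. By Theorem 3, no regulating controller (18) can guarantee $\limsup\sqrt s\,|u_0|\le M$ with $M<\sqrt{c/2}$, even if it knows $c$ and measures the whole state.

## VII. Conclusion

Smooth prescribed-time regulation of chained systems was obtained without triangularity and without a known bound on the drift. State feedback handles the nonlinear growth of Assumption 1, and linear output feedback handles the linear growth of Assumption 2. For bandwidth $k\ge2$ and a known rate $c$, the least worst-case growth of the first input is $c^{1/k}(T-t)^{-(1-1/k)}$, up to a factor depending only on $n$. The exact constant is not determined, and the lower bound concerns peak values rather than integral norms. As in [1], the results give convergence on $[0,T)$ with unbounded gains and exact measurements. Lyapunov stability of the origin is not claimed.
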